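\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wseq}{\mathbf{w}}
\newcommand{\hseq}{\mathbf{h}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\Pb}{\overline{\Pi}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\sketch}{\noindent\textbf{Proof sketch.}\ }

\begin{document}

\title{Disturbance Attenuation Regulator with Persistent Disturbances: When the Steady-State $H_\infty$ Level Is the Minmax Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
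This paper determines when the squared optimal $H_\infty$ norm equals the minmax cost per stage under persistent bounded disturbances. The setting is state feedback for controllable discrete time linear systems with positive definite weights and a full column rank disturbance matrix whose range lies in that of the input matrix. For any compact, shift invariant class of disturbances with at most unit power, equality holds if and only if the class supports a stationary process satisfying a martingale condition. Otherwise a polynomial feedback with finite memory guarantees a strictly smaller cost.

For the stage bound $|w_k|\le1$, the condition splits along the classification of Mannini and Rawlings into degenerate and nondegenerate systems. For degenerate systems it is a finite set of quadratic equations. For almost every nondegenerate system with a scalar disturbance, it says that one closed-loop impulse response has $\ell_1$ norm at most one. For every system in the setting, a finite energy reserve added to the stage bound gives equality. Examples with two states show that nonlinear feedback can outperform every linear policy, and that a recent multiplier formula can overestimate the stage bound cost by an amount proportional to the horizon.
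\end{abstract}

\section{Introduction}
\label{sec:intro}

A disturbance attenuation regulator is a feedback that minimizes the worst case of a quadratic cost over a set of disturbances. The signal bound regulator (SiDAR) limits the total disturbance energy. The stage bound regulator (StDAR) limits each sample, and therefore admits disturbances that never die out.

Mannini and Rawlings solved the finite horizon SiDAR in \citep{mr:a} and studied its steady-state in \citep{mr:b}. At the origin, the steady-state multiplier $\lb$ is the squared optimal $H_\infty$ norm, which we call the $H_\infty$ level. They call a system \emph{nondegenerate} if the constraint $\lambda\ge|G'\Pi G|$ is active there, and \emph{degenerate} otherwise. In \citep{mr:c} they obtain the same number $\lb$ as the steady-state solution of the StDAR, through a limit whose justification is left open.

Under $|w_k|\le1$, the $H_\infty$ gain guarantees a cost per stage of at most $\lb$. This leaves three questions: (i) for which systems is $\lb$ the true minmax cost per stage? (ii) when it is not, what kind of feedback guarantees less? (iii) how far must the stage bound be relaxed before $\lb$ becomes the true cost?

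The classification in \citep{mr:b} was introduced to describe the convergence of a Riccati recursion, but it also organizes the answers to these questions. In a degenerate system, a disturbance that attains $\lb$ is a free oscillation, and the issue is whether its magnitude can be constant. In a nondegenerate system, the disturbance has a direction in which it can randomize at no loss. Its conditional mean, however, must be a prescribed linear function $\sum_{j\ge1}h_jw_{k-j}$ of its past. For almost every nondegenerate system with a scalar disturbance, we prove that
\[
\text{the $H_\infty$ gain is minmax optimal for } |w_k|\le 1
\quad\Longleftrightarrow\quad \sum_{j\ge1}|h_j|\le1
\]
where optimality refers to the cost per stage and is among all causal policies.

All results assume controllability, positive definite weights, and $G=BL$ of full column rank. The contributions are:
\begin{itemize}
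\item a necessary and sufficient condition for $\lb$ to be the minmax cost per stage over any compact, shift invariant class with at most unit power, and a polynomial feedback that guarantees less when the condition fails
\item a proof that a finite energy reserve always suffices for equality, with the smallest reserve in closed form for almost every degenerate system
\item an exact invariant set test for the stage bound, which reduces to quadratic equations for degenerate systems and to the $\ell_1$ test for almost every nondegenerate system with a scalar disturbance
\item a proof that the multiplier formula in \citep[Proposition~7]{mr:c} exceeds the StDAR cost at all long horizons whenever this test fails
\end{itemize}
For nondegenerate systems with vector disturbances we prove only that the $\ell_1$ condition is sufficient; the exact test is then the invariant set condition. We do not compute the minmax cost when it is below $\lb$.

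Section~\ref{sec:prelim} states the problem and the steady-state facts we need. Section~\ref{sec:exact} treats general disturbance classes and Section~\ref{sec:stage} the stage bound. Section~\ref{sec:num} gives examples and Section~\ref{sec:end} a summary. Complete proofs are in the appendix.

The game approach to $H_\infty$ control, including randomized worst-case disturbances, is developed in \citep{basar}; see \citep{didinsky} for nonzero initial states. Nonlinear feedback does not lower the optimal energy gain \citep{kp}. That the $H_\infty$ norm bounds the gain from peak to power is classical \citep{dft}. Peak-to-peak control \citep{vidyasagar,dp}, where nonlinear feedback can help \citep{stoorvogel}, has a different cost from ours. Affine policies are known to be optimal in a class of one-dimensional minmax problems \citep{bip}. Our proofs borrow the separation argument that relates martingale measures to absence of arbitrage \citep{hp}, the use of invariant measures in ergodic optimization \citep{jenkinson}, and the minimal subspace argument for stationary measures \citep{furstenberg}. Binary processes with linear conditional means appear as additive Markov chains in \citep{muy}. We are not aware of an earlier necessary and sufficient condition for question~(i).

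\textit{Notation:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $|x|_\Pi^2=x'\Pi x$. A prime denotes transposition without conjugation. We write $\rho(\cdot)$ for spectral radius, $\mathcal R(\cdot)$ for range, $\operatorname{conv}$ for convex hull, and $\E$ for expectation. A matrix is Schur if $\rho<1$. For a matrix sequence, $\|\hseq\|_1=\sum_j|h_j|$. Minimality of matrices refers to the order $\preceq$. The letter $C$ denotes constants that do not depend on the horizon.

\section{Problem Setup and Steady-State Preliminaries}
\label{sec:prelim}

\subsection{Problem Set Up}

The system and the cost over $N$ stages are
\begin{equation}
x^+=Ax+Bu+Gw\qquad V_N=\sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N'P_fx_N
\label{system}
\end{equation}
with $x\in\bbR^n$, $u\in\bbR^m$, $w\in\bbR^q$, and $\ell(x,u)=x'Qx+u'Ru$. We omit the factor $1/2$ used in \citep{mr:a,mr:b,mr:c}.

\begin{assumption}\label{a1}
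$(A,B)$ is controllable.
\end{assumption}
\begin{assumption}\label{a2}
$G=BL$ for some matrix $L$, and $G$ has full column rank.
\end{assumption}
\begin{assumption}\label{a3}
$Q$, $R$, and $P_f$ are positive definite.
\end{assumption}

A \emph{policy} chooses $u_k$ as a Borel function of $x_0,\dots,x_k$, or equivalently of $x_0,w_0,\dots,w_{k-1}$.

\begin{definition}[Disturbance class]
A disturbance class is a nonempty set $\bbW$ of two-sided sequences $\wseq=(w_k)_{k\in\mathbb Z}$ that is compact in the product topology, is invariant under time shifts, and satisfies
\[
\limsup_{N\to\infty}\ \max_{\wseq\in\bbW}\ \frac1N\sum_{k=0}^{N-1}|w_k|^2\le1
\]
\end{definition}

The sequences in a class are uniformly bounded. Our main examples are
\[
\bbW_\alpha:=\Bigl\{\wseq \Bigm| \sum_{k=s}^{t-1}|w_k|^2\le t-s+\alpha\ \text{ for all } s<t\Bigr\}\qquad\alpha\ge0
\]
This is a SiDAR budget that is replenished by one unit per stage and can store a reserve of at most $\alpha$, as in the burstiness constraints of \citep{cruz}. The class $\bbW_0$ is the stage bound $|w_k|\le1$. The minmax cost is
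\[
V_N^*(x_0,\bbW):=\inf_{\text{policies}}\ \sup_{\wseq\in\bbW}V_N
\]

\subsection{Steady-State Solution}

As in \citep{mr:b}, define
\begin{align*}
M(\lambda,\Pi)&:=\begin{bmatrix}B'\Pi B+R&B'\Pi G\\G'\Pi B&G'\Pi G-\lambda I\end{bmatrix}
&\begin{bmatrix}K\\J\end{bmatrix}&:=-M^{-1}\begin{bmatrix}B'\\G'\end{bmatrix}\Pi A
\end{align*}
and set
\begin{gather*}
\Ab:=A+BK\qquad F:=\Ab+GJ\qquad D:=\lambda I-G'\Pi G\\
g(\lambda,\Pi):=Q+A'\Pi F-\Pi
\end{gather*}
The two block rows that define $K$ and $J$ give
\begin{equation}
RK=-B'\Pi F\qquad \lambda J=G'\Pi F\qquad G'\Pi\Ab=DJ
\label{rows}
\end{equation}
Call $(\lambda,\Pi)$ \emph{feasible} if $\lambda>0$, $\Pi\succeq0$, $D\succeq0$, and $g(\lambda,\Pi)\preceq0$. The first three conditions make $M$ invertible (Lemma~\ref{lem:game}). Let $\lb$ be the infimum of $\lambda$ over feasible pairs. By the bounded real lemma, $\lb$ is the squared optimal $H_\infty$ norm from $w$ to $(Q^{1/2}x,R^{1/2}u)$ under state feedback.

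The next result collects standard Riccati facts in the form needed at the optimal level.

\begin{proposition}[Steady-state solution]\label{prop:ss}
Let Assumptions \ref{a1}--\ref{a3} hold. Then $\lb>0$, and there is a minimal $\Pb$ for which $(\lb,\Pb)$ is feasible. At this pair:
\begin{enumerate}
\item $\Pb\succ0$, $D\succeq0$, $M$ is invertible, and $g=0$.
\item Either $F$ has an eigenvalue of modulus one, or $F$ is Schur and $D$ is singular.
\end{enumerate}
\end{proposition}

\sketch Value iteration gives the minimal solution above $\lb$, and a deadbeat gain bounds it as $\lambda\downarrow\lb$. If item~2 failed, a perturbation would contradict optimality or minimality. See Section~\ref{app:proofs}.

From now on $K,J,\Ab,F,D$ are evaluated at $(\lb,\Pb)$ unless stated otherwise.

\begin{definition}[System classes \citep{mr:b}]
The system is nondegenerate if $D$ is singular, that is, $\lb=|G'\Pb G|$. It is degenerate if $D\succ0$.
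\end{definition}

Under $u=Kx$, Lemma~\ref{lem:game} gives
\begin{equation}
\ell(x,Kx)+|x^+|^2_{\Pb}-|x|^2_{\Pb}=\lb|w|^2-|w-Jx|_D^2
\label{diss}
\end{equation}
Taking $w=0$ shows that $\Ab$ is Schur. Summing \eqref{diss} then shows that this gain guarantees a limiting cost per stage of at most $\lb$ on every disturbance class.

\begin{definition}[Exactness]
The level $\lb$ is exact for $\bbW$ if $V_N^*(x_0,\bbW)/N\to\lb$ for every $x_0$.
\end{definition}

\section{Exactness of the Steady-State Level}
\label{sec:exact}

This section characterizes exactness for an arbitrary class and then applies the result to replenished budgets.

\subsection{Critical Measures}

For a bounded sequence $\wseq$, define
\begin{equation}
z_k:=\sum_{j\ge1}\Ab^{j-1}Gw_{k-j}\qquad e_k:=w_k-Jz_k\qquad h_j:=J\Ab^{j-1}G
\label{zeh}
\end{equation}
Here $z_k$ is the state under the $H_\infty$ gain, and $Jz_k=\sum_{j\ge1}h_jw_{k-j}$ is the disturbance that this gain anticipates.

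\begin{definition}[Critical measure]
A shift invariant probability measure on $\bbW$ is critical if
\begin{equation}
\E|w_0|^2=1\qquad De_0=0\ \text{ a.s.}\qquad \E[e_0\mid w_{-1},w_{-2},\dots]=0
\label{critical}
\end{equation}
\end{definition}

\begin{proposition}[Exactness criterion]\label{prop:main}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\bbW$ be a disturbance class. Then $\lb$ is exact for $\bbW$ if and only if $\bbW$ carries a critical measure. More precisely:
\begin{enumerate}
\item If there is a critical measure, then for each $x_0$ we have $V_N^*(x_0,\bbW)\ge N\lb-C$ for all $N$.
\item If there is none, there are $\delta>0$, an integer $T$, and a polynomial map $\psi$ such that the policy
\begin{equation}
u_k=Kx_k+\psi(w_{k-1},\dots,w_{k-T})
\label{poly}
\end{equation}
started with zeros in its memory, satisfies for each $x_0$
\[
\limsup_{N\to\infty}\ \max_{\wseq\in\bbW}\ V_N/N\le\lb-\delta
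\]
\item Items 1 and 2 also hold for policies that are affine in the past disturbances, with time-varying coefficients allowed. In that case $\psi$ is affine, and the last condition in \eqref{critical} is replaced by $\E e_0=0$ and $\E[e_0w_{-j}']=0$ for all $j\ge1$.
\end{enumerate}
\end{proposition}

\sketch A deviation from $u=Kx$ changes the cost by a nonnegative quadratic term and by a bet on $e_k$ that is placed before $w_k$ is known. Under a critical measure every bet is fair. If there is no critical measure, a separation argument gives one bet that wins against all measures that are worst for $K$, and a small multiple of this bet lowers the worst case. See Section~\ref{app:proofs}.

\subsection{Replenished Budgets}

The next result shows that attaining $\lb$ never requires unbounded bursts of energy.

\begin{proposition}[Finite reserve]\label{prop:reserve}
Let Assumptions \ref{a1}--\ref{a3} hold. There is $\alpha_c\in[0,\infty)$ such that $\lb$ is exact for $\bbW_\alpha$ if and only if $\alpha\ge\alpha_c$. For these $\alpha$, $V_N^*(x_0,\bbW_\alpha)-N\lb$ is bounded in $N$. If $F$ is Schur and $W=F'WF+J'J$, then
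\[
\alpha_c\le\kappa:=\bigl|Q^{-1/2}(\Pb+\lb W)Q^{-1/2}\bigr|
\]
\end{proposition}

\sketch An eigenvalue of $F$ on the unit circle supplies a sinusoid. Otherwise the disturbance randomizes along a null vector of $D$ in such a way that $z_k'Wz_k$ is exactly its unspent budget, and this quantity stays bounded. See Section~\ref{app:proofs}.

\begin{remark}[Verifying a candidate]\label{rem:verify}
The proofs of Propositions \ref{prop:main}, \ref{prop:reserve}, \ref{prop:set}, \ref{prop:deg}, and \ref{prop:l1} use only the two properties of $(\lb,\Pb)$ listed in Proposition~\ref{prop:ss}. They therefore apply to any pair $(\lambda,\Pi)$ with these properties. Such a pair has $\lambda=\lb$, because both numbers equal $\lim V_N^*(x_0,\bbW_\alpha)/N$ for large $\alpha$.
\end{remark}

\section{Stage Bound Disturbances}
\label{sec:stage}

This section decides when $\alpha_c=0$, that is, when the steady-state SiDAR gives the cost per stage of the StDAR.

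\begin{proposition}[Invariant set test]\label{prop:set}
Let Assumptions \ref{a1}--\ref{a3} hold. Then $\lb$ is exact for $\bbW_0$ if and only if there is a nonempty compact set $\Omega\subset\bbR^n$ such that every $x\in\Omega$ satisfies
\begin{equation}
Jx\in\operatorname{conv}\bigl\{w \bigm| |w|=1,\ D(w-Jx)=0,\ \Ab x+Gw\in\Omega\bigr\}
\label{viable}
\end{equation}
\end{proposition}

\sketch The support of $z_0$ under a critical measure satisfies \eqref{viable}. Conversely, the convex weights in \eqref{viable} serve as transition probabilities. See Section~\ref{app:proofs}.

\subsection{Degenerate Systems}

\begin{proposition}[Stage bound: degenerate systems]\label{prop:deg}
Let Assumptions \ref{a1}--\ref{a3} hold and let the system be degenerate.
\begin{enumerate}
\item The level $\lb$ is exact for $\bbW_0$ if and only if some $x\in\bbR^n$ satisfies
\[
|JF^kx|^2=1\qquad k=0,1,\dots,n(n+1)/2
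\]
This holds in particular if $1$ or $-1$ is an eigenvalue of $F$.
\item Suppose the only eigenvalues of $F$ of modulus one are a simple pair $e^{\pm i\theta}$, with $\theta/\pi\in(0,1)$ irrational. Let $v$ be an eigenvector for $e^{i\theta}$ and let $c:=Jv$. Then $c\ne0$ and
\begin{equation}
\alpha_c=\frac{|c'c|}{|c|^2\sin\theta}
\label{alphac}
\end{equation}
For a scalar disturbance this is $1/\sin\theta$.
\end{enumerate}
\end{proposition}

\sketch Since $D\succ0$, a critical measure has $e_k=0$ and is carried by bounded solutions of $z^+=Fz$. See Section~\ref{app:proofs}.

\subsection{Nondegenerate Systems}

Necessity of the $\ell_1$ test requires excluding certain arithmetic coincidences. System~4 in Section~\ref{sec:num} shows that some such exclusion is unavoidable.

\begin{definition}[Nonresonance]
A nondegenerate system with $q=1$ is nonresonant if $F$ is Schur and $J(sI-\Ab)^{-1}G$ has a pole $\zeta$ such that
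\begin{enumerate}
\item $\zeta$ is not an algebraic integer
\item $\tilde\zeta^k\ne\zeta^k$ for every other pole $\tilde\zeta$ and every $k\ge1$.
\end{enumerate}
\end{definition}

\begin{proposition}[Stage bound: nondegenerate systems]\label{prop:l1}
Let Assumptions \ref{a1}--\ref{a3} hold and let the system be nondegenerate.
\begin{enumerate}
\item If $\|\hseq\|_1\le1$, then $\lb$ is exact for $\bbW_0$.
\item If $q=1$, the system is nonresonant, and $\|\hseq\|_1>1$, then $\lb$ is not exact for $\bbW_0$. Moreover, a policy \eqref{poly} has a strictly smaller worst-case cost per stage than $u=Kx$.
\end{enumerate}
\end{proposition}

\sketch If $\|\hseq\|_1\le1$, then $Jz_k$ stays in the unit ball and is the mean of two points on the sphere. For the converse, a critical measure is a sign process with conditional mean $Jz_k$. It can avoid the sign pattern that makes $Jz_k>1$ only if $|Jz_k|=1$ has positive probability. Recurrence and nonresonance then force the process to follow one fixed sequence with positive probability, which is impossible when $F$ is Schur. See Section~\ref{app:proofs}.

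The hypotheses of the last two propositions leave out only a null set in the following cases.

\begin{proposition}[Almost all systems]\label{prop:ae}
Fix $n$, $m$, and $q$. For Lebesgue almost every $(A,B,L,Q,R)$ satisfying Assumptions \ref{a1}--\ref{a3}:
\begin{enumerate}
\item If the system is degenerate, then $\lb$ is exact for $\bbW_0$ if and only if $1$ or $-1$ is an eigenvalue of $F$. Otherwise $\alpha_c$ is given by \eqref{alphac}.
\item If the system is nondegenerate and $q=1$, then $\lb$ is exact for $\bbW_0$ if and only if $\|\hseq\|_1\le1$.
\end{enumerate}
For $n=1$, the level is exact for $\bbW_0$ for every system satisfying the assumptions.
\end{proposition}

\sketch The problem data are rational functions of $(F,B,L,R,\Pi,\lambda)$. In these coordinates the exceptional sets can be read off, and their images are null. See Section~\ref{app:proofs}.

\subsection{The Multiplier Formula}

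For unit stage bounds, \citep[Proposition~7]{mr:c} identifies $V_N^*(x_0,\bbW_0)$, after a common normalization by $2N$, with
\[
U_N(x_0):=\inf\Bigl\{x_0'\Pi_0x_0+\sum_{k=0}^{N-1}\lambda_k \Bigm| \lambda_k\ge|G'\Pi_{k+1}G|\Bigr\}
\]
where $\Pi_N=P_f$ and $\Pi_k=\Pi_{k+1}+g(\lambda_k,\Pi_{k+1})$. This number is always an upper bound, but equality can fail.

\begin{corollary}[Multiplier gap]\label{cor:gap}
Let Assumptions \ref{a1}--\ref{a3} hold and fix $x_0$. If $\alpha_c>0$, there is $\delta>0$ such that $U_N(x_0)-V_N^*(x_0,\bbW_0)\ge\delta N$ for all large $N$. If $\alpha_c=0$ and $P_f\preceq\Pb$, this difference is bounded in $N$.
\end{corollary}

\sketch The formula also bounds the expected cost for random disturbances with $\E|w_k|^2=1$, and a critical measure on $\bbW_{\alpha_c}$ is of this kind. See Section~\ref{app:proofs}.

\section{Numerical Examples}
\label{sec:num}

By Proposition~\ref{prop:ae}, a gap in the cost per stage needs at least two states. In all examples $B=G=(1,0,\dots,0)'$ and $P_f\succ0$ is arbitrary. The numbers are exact. Each displayed pair can be checked by substitution in \eqref{rows} and $g=0$, and the tests are applied to that pair as allowed by Remark~\ref{rem:verify}.

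\subsection{The Two Sides of the $\ell_1$ Test}

Let $R=20$ and
\begin{alignat*}{3}
&\text{System 1:}\quad&A&=\begin{bmatrix}-0.4&0.1\\1&0.5\end{bmatrix}&\quad Q&=\begin{bmatrix}8.8&-1.2\\-1.2&2.8\end{bmatrix}\\
&\text{System 2:}\quad&A&=\begin{bmatrix}-0.4&0.25\\1&0.5\end{bmatrix}&\quad Q&=\begin{bmatrix}8.8&0\\0&1.75\end{bmatrix}
\end{alignat*}
Both have $\lb=16$, $\Pi=\operatorname{diag}(16,4)$, $D=0$, and
\[
\Ab=\begin{bmatrix}0&0\\1&1/2\end{bmatrix}\qquad J=\begin{bmatrix}-1/2&\tau\end{bmatrix}\qquad K=-\tfrac45J
\]
with $\tau=1/8$ for system~1 and $\tau=5/16$ for system~2. The eigenvalues of $F$ are $\pm\sqrt{\tau+1/4}$. The impulse response is $\hseq=(-1/2,\tau,\tau/2,\tau/4,\dots)$, and its pole $\zeta=1/2$ gives nonresonance.

System~1 has $\|\hseq\|_1=3/4$, so no policy guarantees less than $16$ per stage. System~2 has $\|\hseq\|_1=9/8$, so a polynomial policy does.

For system~2 no affine policy does. Let $\wseq$ be a stationary symmetric Markov chain on $\{-1,1\}$ whose one-step correlation is drawn once: $3/4$ with probability $1/12$, and $-3/4$ with probability $11/12$. On $|s|=1$ its spectral density is proportional to
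\[
\frac{1}{|1-\frac34s|^2}+\frac{11}{|1+\frac34s|^2}
=\frac{15\,|1-\frac12s|^2}{|1-\frac9{16}s^2|^2}
=\frac{15}{|1-\sum_{j\ge1}h_js^j|^2}
\]
Hence $(e_k)$ is white with mean zero. Since $F$ is Schur, past values of $w$ are convergent linear combinations of past values of $e$, so $e_0$ is uncorrelated with them. By item~3 of Proposition~\ref{prop:main}, the best worst-case cost per stage among affine policies is exactly $16$.

\subsection{A Degenerate System}

System~3 has $Q=I$, $R=48$, $\lb=12$, and
\[
A=\begin{bmatrix}1&-1/2\\1&0\end{bmatrix}\qquad
\Pi=\begin{bmatrix}8&-4\\-4&5\end{bmatrix}\qquad
F=\begin{bmatrix}3/2&-1\\1&0\end{bmatrix}
\]
with $J=(2/3,-2/3)$, $K=-J/4$, and $D=4$. The eigenvalues of $F$ are $e^{\pm i\theta}$ with $2\cos\theta=3/2$. This is not an algebraic integer, so $\theta/\pi$ is irrational. Proposition~\ref{prop:deg} gives $\alpha_c=4/\sqrt7$.

Systems~2 and~3 satisfy the assumptions of \citep{mr:c}. By Corollary~\ref{cor:gap}, the cost formula in Proposition~7 of that paper fails for both at all long horizons.

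\subsection{A Resonant System}

System~4 has $n=3$, $R=10$, and
\[
K=\begin{bmatrix}0.2&0.2&0.1\end{bmatrix}\qquad
A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix}-BK\qquad Q=I-10K'K
\]
Here $\lb=3$, $\Pi=\operatorname{diag}(3,2,1)$, $D=0$, and $J=-(2,2,1)/3$. The eigenvalues of $F$ are the roots of $3s^3+2s^2+2s+1$, which lie in the open unit disk.

Although $\|\hseq\|_1=5/3$, the level is exact. Let $\Omega$ consist of the six vectors in $\{-1,1\}^3$ other than $\pm(1,1,1)'$. At $x=\pm(1,1,-1)'$ we have $Jx=\mp1$, and the successor under $w=Jx$ is in $\Omega$. At the other four points $|Jx|=1/3$ and both successors are in $\Omega$. Thus \eqref{viable} holds.

\section{Summary}
\label{sec:end}

Under Assumptions \ref{a1}--\ref{a3}, the $H_\infty$ level is the minmax cost per stage over a disturbance class precisely when the class carries a critical measure. A replenished budget carries one as soon as its reserve reaches a finite threshold. Whether the stage bound carries one depends on the system, as listed in Table~\ref{tab}. When it does not, the steady-state SiDAR and the StDAR multiplier formula both overestimate the cost per stage. The size of this gap, and an explicit test for nondegenerate systems with vector disturbances, are not determined here.

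\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions for exactness under $|w_k|\le1$}
\label{tab}
\vspace{1ex}
\begin{tabular}{lll}
\toprule
System & All systems & Almost all systems\\
\midrule
Degenerate & $|JF^kx|\equiv1$ for some $x$ & $F$ has eigenvalue $1$ or $-1$\\
Nondegenerate, $q=1$ & Invariant set \eqref{viable} & $\|\hseq\|_1\le1$\\
Nondegenerate, $q\ge2$ & Invariant set \eqref{viable} & Invariant set \eqref{viable}\\
\bottomrule
\end{tabular}
\end{table}

\section{Appendix}

We first record three lemmas and then prove the main results. The first lemma describes one stage of the game.

\begin{lemma}[One-stage game]\label{lem:game}
Let Assumptions \ref{a2} and \ref{a3} hold, and let $\lambda>0$, $\Pi\succeq0$, and $\lambda\ge|G'\Pi G|$. Then $M(\lambda,\Pi)$ is invertible. With $\Phi_\lambda(\Pi):=\Pi+g(\lambda,\Pi)$ and the gains of this pair,
\begin{equation}
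\ell(x,u)-\lambda|w|^2+|x^+|_\Pi^2=x'\Phi_\lambda(\Pi)x+
\begin{bmatrix}u-Kx\\w-Jx\end{bmatrix}'M\begin{bmatrix}u-Kx\\w-Jx\end{bmatrix}
\label{square}
\end{equation}
On this domain $\Phi_\lambda(\Pi)\succeq Q$, and $\Phi$ is nondecreasing in $\Pi$ and nonincreasing in $\lambda$. Its derivative in $\Pi$ is $\Delta\mapsto F'\Delta F$.
\end{lemma}

\begin{proof}
Suppose $M$ annihilates $(u,w)$. Multiplying on the left by $(u',-w')$ gives $u'(R+B'\Pi B)u+w'Dw=0$, so $u=0$. Then $B'\Pi Gw=0$ and $\lambda w=G'\Pi Gw=L'B'\Pi Gw=0$. Hence $M$ is invertible.

Equation \eqref{square} expands a quadratic about its stationary point. The diagonal blocks of $M$ are positive definite and negative semidefinite, so this point is a saddle point. Thus $x'\Phi_\lambda(\Pi)x$ is both the minmax and the maxmin of the left side. This gives the monotonicity, and the choice $w=0$ gives $\Phi\succeq Q$. The derivative follows from stationarity, since $x^+=Fx$ at the saddle point.
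\end{proof}

The second lemma compares an arbitrary trajectory with one of the $H_\infty$ closed loop driven by the same disturbance.

\begin{lemma}[Comparison identity]\label{lem:id}
Let $(x_k,u_k,w_k)$ satisfy \eqref{system}, and let $z_{k+1}=\Ab z_k+Gw_k$. Put $e_k:=w_k-Jz_k$, $\xi_k:=x_k-z_k$, $\eta_k:=u_k-Kz_k$, and $S_k:=z_k'\Pb z_k+2z_k'\Pb\xi_k$. Then $\xi_{k+1}=A\xi_k+B\eta_k$ and
\begin{equation}
\ell(x_k,u_k)=\lb|w_k|^2-|e_k|_D^2+2e_k'G'\Pb\xi_{k+1}+\ell(\xi_k,\eta_k)+S_k-S_{k+1}
\label{id}
\end{equation}
\end{lemma}

\begin{proof}
The recursion for $\xi$ follows by subtraction. Expand
\[
\ell(x,u)=\ell(z,Kz)+2(z'Q\xi+z'K'R\eta)+\ell(\xi,\eta)
\]
The first term is given by \eqref{diss}. For the second, use $Q=\Pb-F'\Pb A$, the first identity in \eqref{rows}, and $Fz=z^+-Ge$:
\[
z'Q\xi+z'K'R\eta=z'\Pb\xi-(Fz)'\Pb\xi^+=z'\Pb\xi-(z^+)'\Pb\xi^++e'G'\Pb\xi^+\qedhere
\]
\end{proof}

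The third lemma gives all our lower bounds. It does not require stationarity.

\begin{lemma}[Martingale lower bound]\label{lem:low}
Let $z_0,w_0,w_1,\dots$ be uniformly bounded random vectors, with $z_k$ and $e_k$ as in Lemma~\ref{lem:id}. Suppose that $De_k=0$ and $\E[e_k\mid z_0,w_0,\dots,w_{k-1}]=0$ for all $k\ge0$. For each $x_0$ there is $C$ such that every horizon and every policy satisfy
\[
\E V_N\ge\lb\sum_{k=0}^{N-1}\E|w_k|^2-C
\]
For affine policies, the conditional mean hypothesis may be weakened to: $e_k$ has mean zero and is uncorrelated with $z_0,w_0,\dots,w_{k-1}$.
\end{lemma}

\begin{proof}
We may assume $\E V_N<\infty$, so the states and controls are square integrable. The vector $\xi_{k+1}=A\xi_k+B\eta_k$ is a function of $z_0,w_0,\dots,w_{k-1}$, and this function is affine if the policy is. Hence $\E[e_k'G'\Pb\xi_{k+1}]=0$. Summing \eqref{id} gives
\[
\E V_N\ge\lb\sum_{k=0}^{N-1}\E|w_k|^2+\E S_0+\E\bigl[x_N'P_fx_N-2z_N'\Pb x_N+z_N'\Pb z_N\bigr]
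\]
Since $\Ab$ is Schur, $z_N$ is bounded uniformly in $N$. Since $P_f\succ0$, the last bracket is bounded below uniformly in $x_N$ and $N$. Finally, $S_0$ is bounded and independent of the policy.
\end{proof}

A one-sided sequence that satisfies the inequalities of $\bbW_\alpha$ extends by zeros to an element of $\bbW_\alpha$. Consequently, $\lb$ is exact for $\bbW_\alpha$ whenever a process as in Lemma~\ref{lem:low} satisfies these inequalities and has $\sum_{k<N}\E|w_k|^2\ge N-C$.

\subsection{Proofs of Main Results}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:ss}]
Choose $K_0$ so that $A_0:=A+BK_0$ is nilpotent. The solution of $\Pi=I+Q+K_0'RK_0+A_0'\Pi A_0$ is feasible for large $\lambda$, as one sees by taking $u=K_0x$ in the minmax. So $\lb<\infty$. Every feasible $\Pi$ satisfies $\Pi\succeq Q$, so $\lb\ge|G'QG|>0$.

If $(\lambda,\Pi)$ is feasible, the iterates of $\Phi_\lambda$ from $0$ increase and remain below $\Pi$. Their limit $\Pi(\lambda)$ solves $g=0$ and is the minimal feasible matrix at $\lambda$. It is nonincreasing in $\lambda$.

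\textbf{Attainment.} Fix $\varepsilon\in(0,1)$ with $2\varepsilon|L'RL|\le\lb$, and let $\Pi=\Pi(\lambda)$ with $\lambda>\lb$. In the maxmin of Lemma~\ref{lem:game}, answer $w$ by $u=K_0x-\varepsilon Lw$. Then
\begin{align*}
|u|_R^2&\le2|K_0x|_R^2+\varepsilon\lambda|w|^2\\
|x^+|_\Pi^2=|A_0x+(1-\varepsilon)Gw|_\Pi^2&\le\varepsilon^{-1}|A_0x|_\Pi^2+(1-\varepsilon)\lambda|w|^2
\end{align*}
where the second line uses convexity. Therefore $\Pi\preceq Q+2K_0'RK_0+\varepsilon^{-1}A_0'\Pi A_0$. Iterating $n$ times bounds $\Pi(\lambda)$ independently of $\lambda$. The monotone limit $\Pb$ as $\lambda\downarrow\lb$ satisfies item~1. It is minimal, because a matrix that is feasible at $\lb$ is feasible at every larger $\lambda$.

\textbf{Item 2.} If a real matrix $F$ has no eigenvalue of modulus one, there is a symmetric $\Delta$ with $\Delta-F'\Delta F\succ0$. Indeed, after a real similarity that separates a stable block $F_s$ from an antistable block $F_a$, take $\sum_{k\ge0}(F_s^k)'F_s^k$ on the first and $-\sum_{k\ge1}(F_a^{-k})'F_a^{-k}$ on the second. At a solution of $g=0$ with such an $F$ and with $D\succ0$,
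\begin{equation}
g(\lambda,\Pi+t\Delta)=-t(\Delta-F'\Delta F)+O(t^2)\prec0
\label{perturb}
\end{equation}
for small $t>0$, and the other feasibility conditions remain strict.

Suppose that $F$ has no eigenvalue of modulus one at $(\lb,\Pb)$. If $D\succ0$, then \eqref{perturb} allows $\lambda$ to be reduced below $\lb$. So $D$ is singular. For $\lambda$ slightly above $\lb$, the pair $(\lambda,\Pi(\lambda))$ has $D\succ0$ and, by continuity, no eigenvalue of modulus one. There \eqref{perturb} and minimality give $\Delta\succeq0$, so its matrix $F$ is Schur. Letting $\lambda\downarrow\lb$ gives $\rho(F)\le1$, and hence $\rho(F)<1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Item~1 is Lemma~\ref{lem:low} with $z_0$ given by \eqref{zeh}. Together with \eqref{diss} it implies exactness. For item~2, suppose there is no critical measure.

\textbf{Separation.} The set $\mathcal M$ of shift invariant probability measures on $\bbW$ is nonempty, convex, and weakly compact. Each member has $\E|w_0|^2\le1$. The function $f_0:=\lb|w_0|^2-|e_0|_D^2$ is continuous on $\bbW$, and $\E_\mu f_0\le\lb$ for $\mu\in\mathcal M$. The set
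\[
\mathcal M_0:=\{\mu\in\mathcal M\mid\E_\mu f_0=\lb\}
\]
is compact and convex, and consists of the measures that satisfy the first two conditions in \eqref{critical}. For an $\bbR^m$-valued polynomial $\psi$ in finitely many of $w_{-1},w_{-2},\dots$, define
\[
\beta(\mu,\psi):=\E_\mu[e_0'G'\Pb B\psi]
\]

Let $\mu\in\mathcal M_0$ and suppose $\beta(\mu,\psi)=0$ for every $\psi$. By the Stone--Weierstrass theorem, these polynomials are dense in the square integrable functions of the past. Hence $\bar e:=\E_\mu[e_0\mid w_{-1},w_{-2},\dots]$ satisfies $B'\Pb G\bar e=0$. It also satisfies $D\bar e=0$. So $M$ annihilates $(0,\bar e)$, which gives $\bar e=0$. Then $\mu$ is critical, contrary to assumption.

By compactness, there are therefore $\psi^1,\dots,\psi^r$ such that the map $\mu\mapsto(\beta(\mu,\psi^i))_{i=1}^r$ has no zero on $\mathcal M_0$. Its image is compact and convex. Separating the image from the origin yields a linear combination $\psi$ with
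\begin{equation}
\beta(\mu,\psi)<0\qquad\text{for all }\mu\in\mathcal M_0
\label{sep}
\end{equation}
If $\mathcal M_0$ is empty, take $\psi=0$.

\textbf{Cost of the perturbed policy.} Write $\psi_k:=\psi(w_{k-1},\dots,w_{k-T})$ and define continuous functions on $\bbW$ by
\begin{gather*}
\hat\xi_k:=\sum_{j\ge1}\Ab^{j-1}B\psi_{k-j}\qquad\hat\eta_k:=K\hat\xi_k+\psi_k\\
f_\varepsilon:=f_0+2\varepsilon\,e_0'G'\Pb\hat\xi_1+\varepsilon^2\ell(\hat\xi_0,\hat\eta_0)
\end{gather*}
The pair $(z_k+\varepsilon\hat\xi_k,\ Kz_k+\varepsilon\hat\eta_k)$ is a bounded trajectory of \eqref{system}. The trajectory produced from $x_0$ by \eqref{poly}, with $\varepsilon\psi$ in place of $\psi$, approaches it geometrically and uniformly on $\bbW$. Let $\sigma$ denote the shift. By \eqref{id},
\[
\Bigl|V_N-\sum_{k=0}^{N-1}f_\varepsilon(\sigma^k\wseq)\Bigr|\le C\qquad\text{for all }\wseq\in\bbW
\]
For each $N$, form the empirical measure of the first $N$ shifts of a maximizing sequence. Every weak limit point of these measures is invariant. It follows that
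\[
\limsup_{N\to\infty}\ \max_{\wseq\in\bbW}V_N/N\le\max_{\mu\in\mathcal M}\E_\mu f_\varepsilon
\]

\textbf{Strict improvement.} Suppose that $\E_{\mu_i}f_{\varepsilon_i}\ge\lb$ for some $\varepsilon_i\downarrow0$ and $\mu_i\in\mathcal M$. Pass to a weak limit $\mu$. Then $\mu\in\mathcal M_0$. Subtracting $\E_{\mu_i}f_0\le\lb$ and dividing by $2\varepsilon_i$ gives, in the limit, $\E_\mu[e_0'G'\Pb\hat\xi_1]\ge0$. On the other hand, \eqref{rows} gives
\[
e_0'G'\Pb\hat\xi_1=e_0'DJ\hat\xi_0+e_0'G'\Pb B\psi_0
\]
and the first term vanishes $\mu$-almost surely. This contradicts \eqref{sep}. Hence $\max_{\mathcal M}\E_\mu f_\varepsilon<\lb$ for small $\varepsilon>0$, which proves item~2.

\textbf{Affine policies.} The lower bound is the last statement of Lemma~\ref{lem:low}. For the converse, repeat the separation with affine $\psi$. If $\mu\in\mathcal M_0$ and $\beta(\mu,\psi)=0$ for all affine $\psi$, then for every scalar affine function $\varphi$ of finitely many past samples, $\E_\mu[\varphi e_0]$ is annihilated by $B'\Pb G$ and by $D$. It is therefore zero, and $\mu$ satisfies the modified condition. The remaining steps are unchanged.
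\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reserve}]
We first find one $\alpha$ for which $\lb$ is exact, using the two cases of Proposition~\ref{prop:ss}.

\textbf{An eigenvalue of modulus one.} Let $Fv=e^{i\theta}v$ with $v\ne0$ and $\theta\in[0,\pi]$. Then $c:=Jv\ne0$, since otherwise $e^{i\theta}$ would be an eigenvalue of the Schur matrix $\Ab$.

If $\theta\in\{0,\pi\}$, take $v$ real with $|c|=1$. The deterministic process $z_k=F^kv$, $w_k=Jz_k$ has $e_k=0$ and $|w_k|=1$. So $\lb$ is exact for $\bbW_0$.

If $0<\theta<\pi$, normalize $|c|^2=2$ and take $z_k=\operatorname{Re}(e^{ik\theta}v)$ and $w_k=Jz_k$. Again $e_k=0$. Now $|w_k|^2=1+\frac12\operatorname{Re}(e^{2ik\theta}c'c)$, so
\begin{equation}
\sum_{k=s}^{s+t-1}(|w_k|^2-1)=\frac{\sin t\theta}{2\sin\theta}\operatorname{Re}\bigl(e^{i(2s+t-1)\theta}c'c\bigr)
\label{excess}
\end{equation}
Thus $\lb$ is exact for $\alpha=|c'c|/(2\sin\theta)$.

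\textbf{$F$ Schur and $D$ singular.} Choose $v\in\bbR^q$ with $Dv=0$ and $|v|=1$. Start from $z_0=0$ and use $w=Jz+rv$ with a scalar $r$, so that $z^+=Fz+rGv$. Then
\[
|w|^2+|z^+|_W^2-|z|_W^2=(1+|Gv|_W^2)\,r^2+2r\,v'(J+G'WF)z
\]
The right side equals $1$ for one positive and one negative value of $r$. At each stage, choose between these two values with the probabilities that give mean zero. Then $e_k$ has conditional mean zero, $De_k=0$, and
\begin{equation}
\sum_{k=s}^{t-1}|w_k|^2=t-s+|z_s|_W^2-|z_t|_W^2
\label{budget}
\end{equation}
Let $Y_k:=z_k'(\Pb+\lb W)z_k$. By \eqref{diss} and \eqref{budget},
\[
Y_{k+1}=Y_k-\ell(z_k,Kz_k)+\lb\le(1-1/\kappa)Y_k+\lb
\]
Since $\kappa\ge1$ and $Y_0=0$, induction gives $Y_k\le\kappa\lb$, and so $|z_k|_W^2\le\kappa$. By \eqref{budget} and Lemma~\ref{lem:low}, $\lb$ is exact for $\bbW_\kappa$.

\textbf{The threshold.} Exactness is preserved when $\alpha$ increases. Let $\alpha_c$ be the infimum of the exact values, and take critical measures on $\bbW_{\alpha_i}$ with $\alpha_i\downarrow\alpha_c$. A weak limit point is invariant and is carried by $\bigcap_i\bbW_{\alpha_i}=\bbW_{\alpha_c}$. It is critical, because \eqref{critical} says that $\E|w_0|^2=1$, $\E|e_0|_D^2=0$, and $\E[\varphi e_0]=0$ for all polynomials $\varphi$ of the past, and these integrands are continuous. Finally, \eqref{diss} gives $V_N^*(x_0,\bbW_\alpha)\le\lb(N+\alpha)+C$, and Proposition~\ref{prop:main} gives the matching lower bound.
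\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:set}]
Let $\mathcal A(x)$ denote the set in braces in \eqref{viable}.

Suppose $\Omega$ exists. For each $x\in\Omega$, choose a finitely supported distribution on $\mathcal A(x)$ with mean $Jx$. Start at a point $z_0\in\Omega$ and draw $w_k$ from the distribution at $z_k$. Each stage has finitely many outcomes. The process has $|w_k|=1$ and satisfies the hypotheses of Lemma~\ref{lem:low}, so $\lb$ is exact.

Conversely, take a critical measure on $\bbW_0$. It has $|w_0|=1$ almost surely. Let $\Omega$ be the support of the law of $z_0$, which is compact. By invariance $z_1\in\Omega$ almost surely, so $w_0\in\mathcal A(z_0)$. Since $\E[w_0\mid z_0]=Jz_0$ and $\mathcal A(x)$ is compact, \eqref{viable} holds for almost every $x$ under the law of $z_0$. The map $\mathcal A$ has a closed graph and takes values in the unit sphere. By Carath\'eodory's theorem, the set of $x$ satisfying \eqref{viable} is therefore closed, and so it contains $\Omega$.
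\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deg}]
\textbf{Item 1.} For $D\succ0$, condition \eqref{viable} says that $|Jx|=1$ and $Fx\in\Omega$. This proves necessity.

For sufficiency, the matrices $F^kxx'(F^k)'$ are the iterates of a linear map on a space of dimension $n(n+1)/2$. Hence $|JF^kx|^2-1$ satisfies a monic linear recurrence of order $n(n+1)/2+1$, and the stated equations make it vanish for all $k\ge0$. The orbit $z_k=F^kx$ obeys $z^+=\Ab z+GJz$ with $|Jz|=1$, so it is bounded. Its closure serves as $\Omega$. Eigenvalues $\pm1$ were treated in the proof of Proposition~\ref{prop:reserve}.

\textbf{Item 2.} The same proof shows that $c\ne0$ and that $\alpha_c$ is at most \eqref{alphac}. Normalize $|c|^2=2$ and take a critical measure on $\bbW_\alpha$. Almost surely all $e_k$ vanish, so $(z_k)$ is a bounded two-sided solution of $z^+=Fz$. Thus $z_k=\operatorname{Re}(\gamma e^{ik\theta}v)$ for a random $\gamma\in\mathbb C$.

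The time average of $|w_k|^2$ is $|\gamma|^2$. It is at most one and has expectation one, so $|\gamma|=1$ almost surely. Then \eqref{excess} holds with $\gamma c$ in place of $c$. Since $\theta/\pi$ is irrational, we can choose first $t$ and then $s$ to bring the right side arbitrarily close to $|c'c|/(2\sin\theta)$. So $\alpha$ is at least this number.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
\textbf{Item 1.} Let $\Omega$ be the set of values of $z_0$ in \eqref{zeh} as $\wseq$ ranges over $\bbW_0$. It is compact, and it contains $\Ab x+Gw$ whenever $x\in\Omega$ and $|w|\le1$. On $\Omega$ we have $|Jx|\le\|\hseq\|_1\le1$. Take $v\ne0$ with $Dv=0$. The line $Jx+\bbR v$ meets the unit ball in a segment that contains $Jx$ and has its endpoints on the sphere. Hence \eqref{viable} holds.

\textbf{Item 2.} Here $D=0$. By \eqref{diss}, every sequence of signs produces the cost $\lb$ per stage under $u=Kx$. By Proposition~\ref{prop:main}, it is therefore enough to show that a critical measure $\mu$ on $\bbW_0$ forces $\|\hseq\|_1\le1$. Under $\mu$ we have $w_k\in\{-1,1\}$ and
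\begin{equation}
\mu(w_k=\pm1\mid w_{k-1},w_{k-2},\dots)=\tfrac12(1\pm Jz_k)
\label{kernel}
\end{equation}
In particular $|Jz_0|\le1$ almost surely. We claim that $|Jz_0|<1$ almost surely.

\textbf{A minimal subspace.} Suppose the claim is false. Then $z_0$ lies with positive probability in one of the hyperplanes $\{Jx=1\}$ and $\{Jx=-1\}$. Among the affine subspaces of that hyperplane that contain $z_0$ with positive probability, let $\mathcal L$ have the smallest dimension. Its direction space $\mathcal L_0$ satisfies $J\mathcal L_0=0$.

For a word $\omega=(\omega_0,\dots,\omega_{k-1})$ of $k\ge1$ signs, define
\[
T_\omega x:=\Ab^kx+\sum_{i=0}^{k-1}\Ab^{k-1-i}G\omega_i
\]
Let $\mathcal S$ be the set of words with $T_\omega\mathcal L\subseteq\mathcal L$. It is closed under concatenation.

If $\omega\notin\mathcal S$, the set $\{x\in\mathcal L\mid T_\omega x\in\mathcal L\}$ is empty or a proper affine subspace of $\mathcal L$, so it has probability zero. There are countably many words. Hence, almost surely on $\{z_0\in\mathcal L\}$, each return $z_k\in\mathcal L$ implies $(w_0,\dots,w_{k-1})\in\mathcal S$. By the Poincar\'e recurrence theorem, there are almost surely infinitely many returns.

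\textbf{$\mathcal S$ has at most one word of each length.} Suppose $\omega\ne\tilde\omega$ in $\mathcal S$ both have length $k$. Then $\Ab^k\mathcal L_0\subseteq\mathcal L_0$, and for $x\in\mathcal L$
\[
T_\omega x-T_{\tilde\omega}x=2p(\Ab)G\in\mathcal L_0
\]
where $p$ is a nonzero polynomial with coefficients in $\{-1,0,1\}$. Therefore
\begin{equation}
J\Ab^{kt}p(\Ab)G=0\qquad\text{for all }t\ge0
\label{vanish}
\end{equation}
For $j\ge n$, we can write $J\Ab^jG=\sum_{\tilde\zeta}a_{\tilde\zeta}(j)\tilde\zeta^j$. The sum is over the nonzero poles, and each $a_{\tilde\zeta}$ is a nonzero polynomial. The sequence $J\Ab^jp(\Ab)G$ has an expansion over the same poles, in which the leading coefficient of $a_\zeta$ is multiplied by $p(\zeta)$.

Since $\zeta$ is not an algebraic integer, both $\zeta$ and $p(\zeta)$ are nonzero. Put $j=kt$. The base $\zeta^k$ differs from all other bases $\tilde\zeta^k$. The sequences $t^ab^t$, for distinct pairs $(a,b)$ with $b\ne0$, are linearly independent on every tail of the integers. This contradicts \eqref{vanish}.

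\textbf{Proof of the claim.} For $\omega,\tilde\omega\in\mathcal S$, the concatenations $\omega\tilde\omega$ and $\tilde\omega\omega$ lie in $\mathcal S$ and have equal length, so they coincide. Thus the shorter word is a prefix of the longer one. All words of $\mathcal S$ are consequently prefixes of a single infinite sequence $\omega^*$. By the recurrence established above, the event
\[
\mathcal E:=\{w_k=\omega_k^*\text{ for all }k\ge0\}
\]
has positive probability. By L\'evy's zero-one law, $\mu(\mathcal E\mid w_{k-1},w_{k-2},\dots)\to1$ almost surely on $\mathcal E$. By \eqref{kernel}, this conditional probability is at most $\frac12(1+\omega_k^*Jz_k)$, which equals $1-|e_k|/2$ on $\mathcal E$. So $e_k\to0$ almost surely on $\mathcal E$.

Since $z^+=Fz+Ge$ and $F$ is Schur, it follows that $z_k\to0$ and $w_k=Jz_k+e_k\to0$. This contradicts $|w_k|=1$ and proves the claim.

\textbf{Conclusion.} By the claim and \eqref{kernel}, every finite word has positive probability. Fix $T$ and choose signs $w_{-1},\dots,w_{-T}$ with $h_jw_{-j}=|h_j|$. Almost surely on this event,
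\[
1\ge Jz_0\ge\sum_{j\le T}|h_j|-\sum_{j>T}|h_j|
\]
Letting $T\to\infty$ gives $\|\hseq\|_1\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ae}]
Let $n=1$, so that $q=1$. If $F=\pm1$, exactness was shown in the proof of Proposition~\ref{prop:reserve}. Otherwise the system is nondegenerate and $|F|<1$. For any nondegenerate scalar system, \eqref{rows} gives $\Ab=0$, so $\|\hseq\|_1=|F|\le1$ and Proposition~\ref{prop:l1} applies. This proves all statements for $n=1$. Now let $n\ge2$.

By \eqref{rows} and $g=0$, the steady-state solution satisfies
\begin{equation}
\begin{gathered}
A=F+(BR^{-1}B'-\lambda^{-1}GG')\Pi F\qquad Q=\Pi-A'\Pi F\\
J=\lambda^{-1}G'\Pi F\qquad\Ab=\Theta F\qquad\Theta:=I-\lambda^{-1}GG'\Pi
\end{gathered}
\label{param}
\end{equation}
Regard $(F,B,L,R,\Pi,\lambda)$ as free coordinates, with $R\succ0$, $\Pi\succ0$, $\lambda>0$, and $G=BL$ of full column rank. Then \eqref{param} defines a smooth rational map to the data $(A,B,L,Q,R)$. Its domain has one more dimension than the data space.

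\textbf{Degenerate systems.} Consider the coordinates at which one of the following holds:
\begin{enumerate}
\item[(a)] $F$ has a nonreal root of unity as an eigenvalue.
\item[(b)] $F$ has two nonreal conjugate pairs of modulus one, counted with multiplicity.
\item[(c)] $F$ has exactly one such pair, with eigenvector $v$, and $v'\Pi GG'\Pi v=0$.
\end{enumerate}
For each root of unity in (a), and in (b), the characteristic polynomial is confined to a set of codimension at least two. The matrices with a given characteristic polynomial form a set of dimension at most $n^2-n$. So these conditions on $F$ also have codimension at least two. In (c), $F$ lies in a set of codimension at least one. For fixed $F$ and $\Pi$, the last equation is a nontrivial polynomial condition on $(B,L)$, as one sees from a matrix $G$ with a single nonzero column.

Thus (a)--(c) define a countable union of semialgebraic sets of codimension at least two, whose image in the data space is null. For a degenerate system, $F$ has an eigenvalue of modulus one by Proposition~\ref{prop:ss}. Outside the null set, either $1$ or $-1$ is an eigenvalue, or item~2 of Proposition~\ref{prop:deg} applies with $c'c=\lambda^{-2}e^{2i\theta}v'\Pi GG'\Pi v\ne0$. This proves item~1.

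\textbf{Nondegenerate systems with $q=1$.} Now $\lambda=G'\Pi G$. Eliminating $\lambda$ leaves a smooth map between spaces of equal dimension, which sends null sets to null sets. Fix $(B,L,R,\Pi)$. Then $\Theta$ is a projection of rank $n-1\ge1$. Almost every $F$ has the following three properties.

First, $F$ has no eigenvalue of modulus one.

Second, $J\Ab^nG\ne0$, so that $J(sI-\Ab)^{-1}G$ has a nonzero pole. Indeed, $J\Ab^nG$ is a polynomial in $F$. At $F=ab'$ it equals $\lambda^{-1}(G'\Pi a)(b'\Theta a)^n(b'G)$, which is not identically zero.

Third, the nonzero eigenvalues of $\Ab$ are transcendental and have distinct $k$th powers for every $k\ge1$. They are eigenvalues of the restriction of $\Theta F$ to $\mathcal R(\Theta)$. This restriction depends linearly on $F$ and ranges over all endomorphisms of $\mathcal R(\Theta)$. An endomorphism has the stated property outside countably many proper algebraic sets.

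By Fubini's theorem the coordinates that violate one of these properties form a null set, and so do the corresponding data. For every other nondegenerate system, $F$ is Schur by Proposition~\ref{prop:ss}, and the system is nonresonant. Proposition~\ref{prop:l1} gives item~2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Fix admissible multipliers and use at stage $k$ the gain of the pair $(\lambda_k,\Pi_{k+1})$. Summing \eqref{square} shows that every disturbance satisfies
\[
V_N\le x_0'\Pi_0x_0+\sum_{k=0}^{N-1}\lambda_k|w_k|^2
\]
Hence $U_N(x_0)\ge V_N^*(x_0,\bbW_0)$. Now take expectations under a critical measure on $\bbW_{\alpha_c}$, for which $\E|w_k|^2=1$ at every stage. Lemma~\ref{lem:low} gives $U_N(x_0)\ge N\lb-C$, since its constant does not depend on the policy. If $\alpha_c>0$, item~2 of Proposition~\ref{prop:main} applies to $\bbW_0$ and gives the linear gap.

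If $P_f\preceq\Pb$, monotonicity of $\Phi$ shows that $\lambda_k=\lb$ is admissible and that $\Pi_k\preceq\Pb$ for all $k$. Thus $U_N(x_0)\le N\lb+x_0'\Pb x_0$. If also $\alpha_c=0$, item~1 of Proposition~\ref{prop:main} gives $V_N^*(x_0,\bbW_0)\ge N\lb-C$, and the difference is bounded.
\end{proof}

\end{document}
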